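# Uniqueness, number and exact error of Euler solutions near a bang–bang optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Euler discretization of smooth Mayer problems with control appearing linearly and box constraints, near a bang–bang control with quadratic growth and simple, non-simultaneous switches. We ask how many solutions the discrete problem has there. After rescaling, this problem is close to an explicit quadratic program that depends on the mesh size $h$ only through the position of the switching times in their grid cells. We obtain an explicit condition under which the discrete stationary point is locally unique on all fine grids, together with a formula for its error up to $O(h^2)$. If the switching times and the horizon are rationally independent, a non-strict form of the condition is necessary and sufficient for local uniqueness of the local minimizer on a set of grids of density one. In that case the number of local minimizers has a limit distribution, whose mean we compute. The results extend to Runge–Kutta schemes with piecewise constant controls.

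**Keywords** Optimal control · Bang–bang control · Euler discretization · Local uniqueness · Error asymptotics

**Mathematics Subject Classification** 49M25 · 49J30 · 49K15

## 1 Introduction

A bang–bang control is often computed in two stages. Euler discretization reveals the switching structure, and the switching times are then optimized directly. The first stage is carried out by a local optimization method, which returns some local minimizer of the discrete problem. It is therefore of interest to know how many such minimizers lie near the optimal control, and where they are.

Under coercivity conditions the discrete solution is locally unique (see Malanowski et al. [12], Dontchev et al. [8]). These conditions fail if the control appears linearly. Error estimates for that case were obtained by Veliov [16] and Alt et al. [2] for linear systems, and by Alt, Felgenhauer and Seydenschwanz [3] for nonlinear ones. Osmolovskii and Veliov [14] derived first order estimates for discrete stationary points from metric subregularity; see Domínguez Corella and Veliov [7] for Hölder versions. The bi-metric regularity of Domínguez Corella et al. [6] yields uniqueness under perturbations of the switching function that are small in $W^{1,\infty}$. The Euler residual is not of this kind, and the consequence drawn in [6] is again an error estimate. Local minima caused by a discretization have been reported in a different setting by Autran [4].

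Two observations in [3] are our starting point. Remark 8 there points out that uniqueness of the discrete solutions has not been shown. Moreover, the quotients of error and mesh size in Table 1 there are $0.759$, $1.027$, $1.603$, $1.380$, $0.9002$, and they do not settle down. We show that both observations are explained by one quadratic program, which is the limit of the discrete problems on the scale of a single cell.

We assume smooth data, quadratic growth, and simple, non-simultaneous switches. The limit problem involves the Hessian $A$ of the cost with respect to the switching times, the slopes $D_k$ of the switching function, and numbers $\omega_k$ that vanish if the control coefficients do not depend on the state. If $|\omega_k|<D_k$ for all $k$, our results take the following form.

- If $A-\operatorname{diag}(D_k+\omega_k)$ is positive definite, then on every fine grid there is exactly one discrete stationary point near the optimal control. Its error is $h\,\mathscr E(\theta_N)+O(h^2)$, where $\mathscr E$ is explicit and $\theta_N$ is the position of the switching times in their cells.
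- If this matrix has a negative eigenvalue, and the switching times and the horizon are rationally independent, then a positive proportion of all grids have several strict local minimizers near the optimal control.

Theorems 1–3 treat all values of $\omega_k$ and give the mean number of local minimizers. For $\omega_k<-D_k$ the discrete switch is a ramp over about $|\omega_k|/D_k$ cells. For $\omega_k>D_k$ local minimizers may switch back and forth. The hypotheses of [3] are compatible with arbitrarily many local minimizers (Example 1), and $\mathscr E$ accounts for the table quoted above (Example 2).

Several of our tools are classical. The switching time problem is that of Agrachev et al. [1] and Osmolovskii and Maurer [13], and modified equations come from backward error analysis [10]. We count solutions by integrating a Jacobian, as in the Kac–Rice formula [5]. The link between signs of determinants and unique solvability of piecewise affine systems is familiar from Robinson [15].

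We write $\|u\|_1=\sum_i\int_0^T|u_i|\,\mathrm dt$. A prime denotes the Jacobian of a vector field, and $\{t\}$ is the fractional part of $t$. For symmetric matrices, $\succ0$ and $\succeq0$ mean positive definite and semidefinite. Constants $C$ and those in $O(\cdot)$ do not depend on the grid. We consider the problem

$$
\text{(OC)}\qquad \min f(x(T))\quad\text{s.t.}\quad \dot x=g(x,u):=g_0(x)+\sum_{i=1}^m u_ig_i(x),\quad x(0)=x^0,\quad u(t)\in U,
$$

where $U\subset\mathbb R^m$ is a compact box with nonempty interior. Time-dependent data are included by treating $t$ as a state, which Euler's method integrates exactly.

Section 2 contains the assumptions. In Sect. 3 we derive the limit problem, and in Sect. 4 we solve it. The main theorems are proved in Sect. 5, and Sect. 6 gives two examples.

## 2 Basic results

Let $J(u)$ be the cost of an admissible control $u$. Fix an admissible control $u^*$ with state $x^*$. Its adjoint and switching function are given by

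$$
-\dot\lambda^*=g_x(x^*,u^*)^{\mathsf T}\lambda^*,\qquad \lambda^*(T)=\nabla f(x^*(T)),\qquad \sigma_i^*=(\lambda^*)^{\mathsf T}g_i(x^*).
$$

We make the following assumptions.

**(2.1)** The functions $f,g_0,\dots,g_m$ are of class $C^\infty$.

**(2.2)** There are $\alpha,\bar\delta>0$ such that $J(u)-J(u^*)\ge\alpha\|u-u^*\|_1^2$ for all admissible $u$ with $\|u-u^*\|_1\le\bar\delta$.

**(2.3)** The components of $\sigma^*$ have zeros in $[0,T]$ only at points $0<s_1<\dots<s_K<T$, where $K\ge1$. At $s_k$ exactly one component $\sigma^*_{i_k}$ vanishes, and $\dot\sigma^*_{i_k}(s_k)\neq0$.

Our results are local, so after a cut-off we may assume that the data and all their derivatives are bounded. The derivative in (2.3) exists because $\dot\sigma_i^*$ does not depend on $u_i$.

By the minimum principle, $u^*$ jumps at $s_k$ from a vertex $u_k^-$ of $U$ to an adjacent vertex $u_k^+$. Let $\Delta_k$ be the jump of component $i_k$, and put $g_k^\pm=g(\cdot,u_k^\pm)$ and $G_k=g_k^+-g_k^-$. With all functions evaluated at $(x^*(s_k),\lambda^*(s_k))$, we define

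$$
D_k=-\lambda^{\mathsf T}\big(G_k'g_k^--(g_k^-)'G_k\big),\qquad \omega_k=\lambda^{\mathsf T}G_k'G_k,\qquad \rho_k=\omega_k/D_k. \tag{2.4}
$$

Then $D_k=-\Delta_k\dot\sigma^*_{i_k}(s_k)>0$. We write $D=\operatorname{diag}(D_k)$.

For $\tau\in\mathbb R^K$ near $s=(s_1,\dots,s_K)$, let $u_\tau$ be obtained from $u^*$ by moving the switches to $\tau$. Let $F(\tau,\varepsilon)$ be the cost of $u_\tau$ when $g$ is replaced by the modified field

$$
g^\varepsilon=g-\tfrac{\varepsilon}{2}\,g_xg .
$$

The function $F$ is smooth. If $(x,\lambda)$ are the state and adjoint of $u_\tau$ for the modified field, then

$$
\partial_{\tau_k}F(\tau,\varepsilon)=-\lambda(\tau_k)^{\mathsf T}\big[g^\varepsilon(x(\tau_k),u_k^+)-g^\varepsilon(x(\tau_k),u_k^-)\big]. \tag{2.5}
$$

We put

$$
A=\nabla^2_\tau F(s,0),\qquad b=\partial_\varepsilon\nabla_\tau F(s,0),\qquad Q=A-D .
$$

Assumption (2.2) gives $\nabla_\tau F(s,0)=0$ and $A\succ0$. Hence

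$$
\nabla_\tau F(\tau,\varepsilon)=A(\tau-s)+\varepsilon b+O(|\tau-s|^2+\varepsilon^2). \tag{2.6}
$$

*Remark 1* Assumption (2.2) is the growth condition (4.8) of [3] with exponent 2. By [3, Theorem 3] it follows from the second-order conditions (5.7) and (5.8) of that paper. For a scalar extremal satisfying (2.3), it follows from $A\succ0$ (Felgenhauer [9]). ♢

## 3 Euler approximation

Let $h=T/N$ and $t_j=jh$. A *grid control* is an element of $U^N$, identified with a step function. The discrete problem is

$$
(\mathrm{OC})_N\qquad \min_{u\in U^N}J_N(u):=f(x_N),\qquad x_{j+1}=x_j+hg(x_j,u_j),\quad x_0=x^0 .
$$

Define $\lambda_N=\nabla f(x_N)$ and $\lambda_j=(I+hg_x(x_j,u_j))^{\mathsf T}\lambda_{j+1}$. Then

$$
\partial J_N/\partial u_{j,i}=h\sigma_{j,i},\qquad \sigma_{j,i}=\lambda_{j+1}^{\mathsf T}g_i(x_j).
$$

We call $u$ *stationary* if $\sigma_j^{\mathsf T}(v-u_j)\ge0$ for all $v\in U$ and all $j$.

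**Lemma 1** *The following estimates hold uniformly for all grid controls $u$.*

*(a) $|J_N(u)-J(u)|\le Ch$ and $|x_j-x^*(t_j)|+|\lambda_j-\lambda^*(t_j)|\le C(\|u-u^*\|_1+h)$.*

*(b) Every partial derivative of $J_N$ of order $p\in\{1,2,3\}$ is bounded by $Ch^p$.*

*(c) If $(x^h,\lambda^h)$ are the state and adjoint of $u$ for the field $g^h$, then $|x_j-x^h(t_j)|+|\lambda_j-\lambda^h(t_j)|\le Ch^2$.*

*Proof* (c) The time-$h$ flow $\Psi_j$ of $g^h(\cdot,u_j)$ satisfies

$$
\Psi_j(x)=x+hg^h+\tfrac{h^2}{2}g^h_xg^h+O(h^3)=x+hg(x,u_j)+O(h^3)
$$

in the $C^1$ norm. We have $x^h(t_{j+1})=\Psi_j(x^h(t_j))$ and $\lambda^h(t_j)=\Psi_j'(x^h(t_j))^{\mathsf T}\lambda^h(t_{j+1})$. The discrete Gronwall lemma gives the estimate, first for the states and then for the adjoints.

(a) This follows from (c) and Gronwall's lemma, since $g^h-g=O(h)$.

(b) We show by induction on $p$ that a $p$-th partial derivative $\xi_j$ of $x_j$ is $O(h^p)$. It satisfies $\xi_0=0$ and $\xi_{j+1}=(I+hg_x)\xi_j+r_j$. Because $g_{uu}=0$, the term $r_j$ consists of two kinds of summands. Those of the first kind are $h$ times a product of lower derivatives of $x_j$ of total order $p$, and are $O(h^{p+1})$. Those of the second kind have total order $p-1$ and are $O(h^p)$, but they occur for at most $p$ indices $j$. Hence $\xi_j=O(h^p)$, and the chain rule gives the assertion. □

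Let $I_k=[s_k-\eta,s_k+\eta]\subset(0,T)$ be disjoint intervals. We call a grid control *adapted* if $u_j=u^*(t_j)$ for $t_j\notin\bigcup_kI_k$, and

$$
u_j=u_k^-+w_j(u_k^+-u_k^-),\quad w_j\in[0,1],\qquad\text{for } t_j\in I_k .
$$

For $t_j\in I_k$ we put

$$
R_j(u)=h^{-2}\,\partial J_N/\partial w_j=h^{-1}\lambda_{j+1}^{\mathsf T}G_k(x_j).
$$

For $n\in\mathbb Z^K$ with $n_kh\in I_k$ we write $u^n=u_{nh}$. This is the bang–bang grid control with switching times $n_kh$.

**Lemma 2** *If $u$ is adapted and $t_j,t_{j+1}\in I_k$, then*

$$
R_{j+1}-R_j=-D_k-\omega_k(w_{j+1}-w_j)+O\big(|t_j-s_k|+\|u-u^*\|_1+h\big). \tag{3.1}
$$

*Moreover,*

$$
R_{n_k}(u^n)=-h^{-1}\partial_{\tau_k}F(nh,h)-\tfrac12(D_k+\omega_k)+O(|nh-s|+h). \tag{3.2}
$$

*Proof* We omit the index $k$ on the vector fields. By the adjoint recursion,

$$
\begin{aligned}
h(R_{j+1}-R_j)&=\lambda_{j+2}^{\mathsf T}\big[G(x_{j+1})-G(x_j)-hg_x(x_{j+1},u_{j+1})G(x_j)\big]\\
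&=h\lambda_{j+2}^{\mathsf T}\big[G'(g^-+w_jG)-((g^-)'+w_{j+1}G')G\big](x_j)+O(h^2).
\end{aligned}
$$

Now (3.1) follows from (2.4) and Lemma 1(a).

For (3.2) we evaluate all functions at $(x^h(n_kh),\lambda^h(n_kh))$. The control equals $u_k^+$ on the cell $n_k$, so Lemma 1(c) gives

$$
hR_{n_k}=\lambda^{\mathsf T}G-h\lambda^{\mathsf T}(g^+)'G+O(h^2).
$$

Since $(g^+)'g^+-(g^-)'g^-=(g^+)'G+G'g^-$, formula (2.5) reads

$$
\partial_{\tau_k}F(nh,h)=-\lambda^{\mathsf T}G+\tfrac h2\lambda^{\mathsf T}\big((g^+)'G+G'g^-\big).
$$

The sum of the two right-hand sides is $\frac h2\lambda^{\mathsf T}(G'g^--(g^+)'G)+O(h^2)$. At $(x^*(s_k),\lambda^*(s_k))$ we have $\lambda^{\mathsf T}(G'g^--(g^+)'G)=-D_k-\omega_k$. This proves (3.2). □

We fix $\eta$ so small that two conditions hold. First, $|\nabla_\tau F(\tau,0)|\ge C^{-1}|\tau-s|$ on $\prod_kI_k$. Second, $|t_j-s_k|$ contributes at most $D_k/4$ to the remainder in (3.1).

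By Lemmas 1(a) and 2 we can then fix $\delta\in(0,\bar\delta]$ such that, for large $N$, every grid control with $\|u-u^*\|_1\le\delta$ has the following properties.

**(3.3)** $\sigma_{j,i}\,\sigma_i^*(t_j)>0$, unless $i=i_k$ and $|t_j-s_k|<\eta/2$ for some $k$.

**(3.4)** If $u$ is adapted, the increments of $j\mapsto R_j+\omega_kw_j$ within $I_k$ lie in $[-2D_k,-D_k/2]$.

Let $\mathscr S_N$ be the set of stationary grid controls with $\|u-u^*\|_1\le\delta$. Let $M_N$ be the number of local minimizers of $(\mathrm{OC})_N$ in this ball. A *discrete solution* is a minimizer of $J_N$ over the grid controls in the ball. We write

$$
s_k/h=\nu_k+\theta_{N,k},\quad \nu_k\in\mathbb Z,\quad \theta_{N,k}\in[0,1),\qquad y_N=\theta_N-A^{-1}b .
$$

Put $\chi_j=0$ for $j<0$ and $\chi_j=1$ for $j\ge0$. A *profile* is a sequence $w\in[0,1]^{\mathbb Z}$ that differs from $\chi$ in finitely many entries. Its *position* is

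$$
z(w)=\sum_j(\chi_j-w_j).
$$

Let $\mathscr W_L$ be the set of $K$-tuples $w=(w^1,\dots,w^K)$ of profiles with $w^k_j=\chi_j$ for $|j|>L$. For $w\in\mathscr W_L$ and large $N$, let $u_N[w]$ be the adapted control with coefficient $w^k_j$ on the cell $\nu_k+j$.

**Lemma 3** *There is $L_0$ such that, for large $N$, every $u\in\mathscr S_N$ has the form $u_N[w]$ with $w\in\mathscr W_{L_0}$. Discrete solutions exist and belong to $\mathscr S_N$.*

*Proof* Let $u\in\mathscr S_N$. By (3.3) it is adapted, and $R_j$ is positive near the left end of $I_k$ and negative near its right end. Let $n_k$ be the first index in $I_k$ with $R_{n_k}\le0$. Then $w_j=0$ for $j<n_k$.

By (3.4) we have $|R_{n_k}|\le C$, and $R_j\le|\omega_k|-(j-n_k)D_k/2$ for $j>n_k$. Thus $w_j=1$ for $j>n_k+2|\rho_k|$. So $u$ and $u^n$ differ in a bounded number of cells, and Lemma 1(b) gives $R_{n_k}(u^n)=O(1)$.

By (3.2), $\nabla_\tau F(nh,h)=O(h)$, and hence $\nabla_\tau F(nh,0)=O(h)$. The choice of $\eta$ yields $|nh-s|\le Ch$. This proves the first assertion.

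For large $N$ the grid controls in the ball form a compact set containing $u^\nu$. So a discrete solution $u$ exists. By (2.2) and Lemma 1(a),

$$
\alpha\|u-u^*\|_1^2\le J_N(u^\nu)-J(u^*)+Ch=O(h).
$$

The ball constraint is therefore inactive, and $u$ is stationary. □

For $\rho\in\mathbb R$ and a profile $w$ let

$$
e_\rho(w)=\sum_j(j+\tfrac12)(\chi_j-w_j)-\tfrac12z(w)^2+\tfrac\rho2\sum_jw_j(1-w_j).
$$

Shifting $w$ one cell to the right increases $z$ by $1$ and the first sum by $z+\frac12$. So $e_\rho$ is invariant under shifts. For $y\in\mathbb R^K$ we define the limit problem, over all $K$-tuples of profiles,

$$
(\mathrm{QP})_y\qquad\min_w\;E_y(w):=\tfrac12(z-y)^{\mathsf T}A(z-y)+\sum_kD_ke_{\rho_k}(w^k),\qquad z_k=z(w^k).
$$

Its gradient is

$$
\frac{\partial E_y}{\partial w_j^k}=D_k\big(c_k-j-\tfrac12\big)+\omega_k\big(\tfrac12-w^k_j\big),\qquad\text{where}\quad Dc=Ay-Qz. \tag{3.5}
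$$

**Lemma 4** *Fix $L\ge1$ and put $\hat E_N(w)=h^{-2}J_N(u_N[w])$. On $\mathscr W_L$, the first and second derivatives of $\hat E_N-E_{y_N}$ are $O(h)$.*

*Proof* Let $H$ be the Hessian of $\hat E_N$ at $\chi=(\chi,\dots,\chi)$, and write $R^k_j=\partial\hat E_N/\partial w^k_j$. By Lemma 1(b), the third derivatives of $\hat E_N$ are $O(h)$. Hence on $\mathscr W_L$

$$
\nabla^2\hat E_N(w)=H+O(h),\qquad R(w)=R(\chi)+H(w-\chi)+O(h).
$$

On $\mathscr W_L$ the remainder in (3.1) is $O(h)$. Apply (3.1) at $\chi$ and at $\chi$ with the entry $(l,i)$ flipped, and subtract. This shows that $H_{(k,j),(l,i)}+\omega_k\delta_{kl}\delta_{ji}$ is independent of $j$ up to $O(h)$. By symmetry it is also independent of $i$ up to $O(h)$. So there is a $K\times K$ matrix $\tilde Q$, depending on $N$, with

$$
H_{(k,j),(l,i)}=\tilde Q_{kl}-\omega_k\delta_{kl}\delta_{ji}+O(h).
$$

Using (3.1) once more at $\chi$, we find numbers $r_k$ with

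$$
R^k_j(w)=r_k-D_kj-\omega_kw_j^k-(\tilde Qz)_k+O(h). \tag{3.6}
$$

Now take $w^k_j=\chi_{j-n_k}$, where $n$ is zero or a coordinate unit vector, and put $j=n_k$. By (3.2) and (2.6), the left-hand side of (3.6) equals

$$
-\big(A(n-y_N)\big)_k-\tfrac12(D_k+\omega_k)+O(h).
$$

Comparison gives $r_k=(Ay_N)_k+\frac12(\omega_k-D_k)+O(h)$ and $\tilde Q=A-D+O(h)$. Thus (3.6) agrees with (3.5) up to $O(h)$, and so do the Hessians. □

## 4 The limit problem

We begin with the global minimizers. For $t\in\mathbb R$, let $[t]_0^1$ denote the projection of $t$ onto $[0,1]$.

**Lemma 5** *Among the profiles with position $z$, the function $e_\rho$ has a unique minimizer $W_\rho(z)$. It is given by*

$$
W_\rho(z)_j=[\,j+1-z\,]_0^1\quad(\rho\ge0),\qquad W_\rho(z)_j=\Big[\tfrac12+\tfrac{j+1/2-c}{|\rho|}\Big]_0^1\quad(\rho<0),
$$

*where $c$ is chosen so that the position is $z$. The function $\psi_\rho(z)=e_\rho(W_\rho(z))$ is continuous and 1-periodic.*

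*Proof* Let $\rho\ge0$ and $n=\lfloor z\rfloor$. For fixed position, $e_0$ differs by a constant from $\sum_j(j-n)(\chi_j-w_j)$. This sum is minimal exactly if $w_j=0$ for $j<n$ and $w_j=1$ for $j>n$. The same profile minimizes $\sum_jw_j(1-w_j)$, because $t\mapsto\{t\}(1-\{t\})$ is even, periodic and subadditive.

Let $\rho<0$. The position of the ramp is a continuous nondecreasing function of $c$ with range $\mathbb R$. For fixed position, $e_\rho$ differs by a constant from

$$
\sum_j\big[(j+\tfrac12-c)(\chi_j-w_j)+\tfrac\rho2w_j(1-w_j)\big].
$$

Each term is strictly convex and is minimized by the ramp.

In both cases the profiles $W_\rho(z)$ are ordered, so $\sum_j|W_\rho(z)_j-W_\rho(\tilde z)_j|=|z-\tilde z|$. This gives continuity, and periodicity follows from shift invariance. □

Consequently $(\mathrm{QP})_y$ has minimizers. They are the tuples $w^k=W_{\rho_k}(z_k)$, where $z$ minimizes

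$$
\Phi_y(z)=\tfrac12(z-y)^{\mathsf T}A(z-y)+\sum_kD_k\psi_{\rho_k}(z_k). \tag{4.1}
$$

In particular, their profiles are nondecreasing. For $\rho\ge-1$ one has $\psi_\rho(z)=\frac12(1+\rho)\{z\}(1-\{z\})$.

We turn to the stationary points. Let $\Gamma_\rho$ be the set of pairs $(c,w)$, with $c\in\mathbb R$ and $w$ a profile, such that the numbers $d_j=c-j-\frac12$ satisfy

$$
d_j\ge-\tfrac\rho2\ \text{ if } w_j=0,\qquad d_j\le\tfrac\rho2\ \text{ if } w_j=1,\qquad d_j=\rho(w_j-\tfrac12)\ \text{ if } 0<w_j<1. \tag{4.2}
$$

By (3.5), $w$ is stationary for $(\mathrm{QP})_y$ if and only if there is $c\in\mathbb R^K$ with

$$
(c_k,w^k)\in\Gamma_{\rho_k}\ \text{ for all } k,\qquad y=Y(c,w):=A^{-1}(Qz+Dc). \tag{4.3}
$$

Conditions (4.2) force $w_j=0$ if $d_j>|\rho|/2$, and $w_j=1$ if $d_j<-|\rho|/2$. Thus $c-z$ is bounded, and so is $z-y=A^{-1}D(z-c)$. For $y$ in a bounded set, all stationary points therefore lie in one set $\mathscr W_L$. Shifting $(c_k,w^k)$ by one cell adds the $k$-th unit vector to $Y$, so the problem is $\mathbb Z^K$-periodic in $y$.

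We call a cell *free* if $0<w_j<1$. Prescribe for every cell whether it has value $0$, has value $1$ or is free. The points of $\Gamma_\rho$ with this pattern and with strict inequalities in (4.2) form an open bounded line segment, unless there are none. We call such a segment an *edge*, and the remaining points of $\Gamma_\rho$ *vertices*. Up to shifts there are finitely many edges and vertices.

On an edge without free cells, $z$ is constant. On an edge with $q\ge1$ free cells,

$$
\mathrm dc=-(\rho/q)\,\mathrm dz. \tag{4.4}
$$

For $-1<\rho\le1$ the edges are, with $n\in\mathbb Z$,

$$
\begin{aligned}
q=0:&\quad z=n,\quad |c-n|<\tfrac12(1+\rho),\\
q=1:&\quad z=n+t,\quad c=n+\tfrac12+\rho(\tfrac12-t),\quad 0<t<1.
\end{aligned}\tag{4.5}
$$

For $\rho<0$, the set $\Gamma_\rho$ is the curve of ramps from Lemma 5, parametrized by $c$.

Call an edge *admissible* if $q\le1$ or $\rho<0$. Counting edges up to shifts, let $a_\rho(0)$ be the total $c$-length of the edges without free cells. For $q\ge1$, let $a_\rho(q)$ be the total $z$-length of the admissible edges with $q$ free cells.

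Write $|\rho|=\ell+\varphi$ with $\ell\in\mathbb N_0$ and $0\le\varphi<1$. The number of cells with $|d_j|<|\rho|/2$ equals $\ell$ for a fraction $1-\varphi$ of all $c$, and $\ell+1$ for a fraction $\varphi$. If $\rho<0$, these cells are free. If $\rho>0$, each of them can independently be $0$, be $1$ or be free. With (4.4) and (4.5) we obtain the following values, all other weights being zero:

$$
\begin{aligned}
|\rho|\le1:&\quad a_\rho(0)=1+\rho,&&a_\rho(1)=1,\\
\rho>1:&\quad a_\rho(0)=2^\ell(1+\varphi),&&a_\rho(1)=2^{\ell-1}\big(\ell+(\ell+2)\varphi\big)/\rho,\\
\rho<-1:&\quad a_\rho(\ell)=\ell(1-\varphi)/|\rho|,&&a_\rho(\ell+1)=(\ell+1)\varphi/|\rho| .
\end{aligned}\tag{4.6}
$$

For $q\in\mathbb N_0^K$ let $S(q)=\{k:q_k\ge1\}$ and

$$
B(q)=\big(Q_{kl}-\delta_{kl}\,\omega_k/q_k\big)_{k,l\in S(q)} .
$$

Consider a variation $\xi$ supported on $q_k$ cells of the $k$-th profile, $k=1,\dots,K$. Let $\zeta_k=\sum_j\xi^k_j$ for $k\in S(q)$, and let $\xi_\perp^k$ be $\xi^k$ minus its mean over these cells. By (3.5),

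$$
\xi^{\mathsf T}\nabla^2E_y\,\xi=\zeta^{\mathsf T}B(q)\zeta-\sum_k\omega_k|\xi^k_\perp|^2 . \tag{4.7}
$$

A stationary point is called *regular* if every $(c_k,w^k)$ lies on an edge and the Hessian on the free cells is nonsingular. It is called *stable* if, in addition, this Hessian is positive definite. An empty matrix counts as positive definite with determinant $1$.

Two or more free cells occur in one profile only if $\omega_k\ne0$. By (4.7), a point on a product of edges is therefore regular if and only if $\det B(q)\ne0$. It is stable if and only if all $K$ edges are admissible and $B(q)\succ0$.

Let $\Sigma$ be the set of all $y$ for which $(\mathrm{QP})_y$ has a non-regular stationary point or more than one minimizer. Let $M(y)$ be the number of stable points. We put $\det_+B=\det B$ if $B\succ0$, and $\det_+B=0$ otherwise.

**Lemma 6** *The set $\Sigma$ is closed and has measure zero. Outside $\Sigma$, the function $M$ is bounded, locally constant and at least $1$. Its mean over $[0,1]^K$ is*

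$$
\overline M=\frac1{\det A}\sum_{q\in\mathbb N_0^K}{\det}_+B(q)\prod_{k=1}^Ka_{\rho_k}(q_k)\prod_{k\notin S(q)}D_k . \tag{4.8}
$$

*Proof* Parametrize a product of $K$ edges by $z_k$ for $k\in S(q)$ and by $c_k$ otherwise. The map $Y$ is affine on this product. Let $\mathbf e_k$ be the $k$-th unit vector. By (4.4), the $k$-th column of the Jacobian of $AY$ is

$$
Q\mathbf e_k-(\omega_k/q_k)\mathbf e_k\quad\text{if } k\in S(q),\qquad D_k\mathbf e_k\quad\text{otherwise}. \tag{4.9}
$$

Its determinant is $\det B(q)\prod_{k\notin S(q)}D_k$.

Non-regular points lie on products that have a vertex as a factor, or on products of edges with $\det B(q)=0$. The closures of these products consist of non-regular points. Their images under $Y$ form a locally finite union $\Sigma_1$ of compact sets of dimension less than $K$.

For $y\notin\Sigma_1$, each product of edges contains at most one stationary point, and this point depends affinely on $y$ nearby. By compactness no further stationary points appear nearby. Thus $M$ is bounded and locally constant outside $\Sigma_1$. Uniqueness of the minimizer is an open condition there, so $\Sigma$ is closed.

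The function $V(y)=\min\Phi_y$ is locally Lipschitz. Where it is differentiable, every minimizer $z$ satisfies $\nabla V(y)=A(y-z)$, so the minimizer is unique. By Rademacher's theorem and Lemma 5, $\Sigma$ is a null set. A regular minimizer is stable, so $M\ge1$ outside $\Sigma$.

By periodicity, $\int_{[0,1]^K}M$ is the sum of the volumes of the images of the stable products of edges, taken up to shifts. With the determinant computed above, this sum is (4.8). □

Put $\bar q_k=\max\{1,\lceil-\rho_k\rceil\}$ and $q_k^+=1+\lfloor\max\{0,-\rho_k\}\rfloor$. These numbers coincide unless $\rho_k$ is a negative integer. We introduce two conditions.

**(U)** $\rho_k\le1$ for all $k$, and $B(\bar q)\succeq0$.

**(U⁺)** $\rho_k<1$ for all $k$, and $B(q^+)\succ0$.

If $|\rho_k|<1$ for all $k$, both matrices equal $A-\operatorname{diag}(D_k+\omega_k)$.

**Lemma 7** *We have $\overline M=1$ if and only if* (U) *holds.*

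*Proof* Suppose that (U) holds. Every edge of $\Gamma_{\rho_k}$ has $q_k\le\bar q_k$, and $1\le q_k<\bar q_k$ occurs only if $\omega_k<0$. So each matrix $B(q)$ that occurs in (4.8) is a principal submatrix of $B(\bar q)$ plus a nonnegative diagonal matrix. Hence $\det_+B(q)=\det B(q)$.

By multilinearity, the sum in (4.8) is then a single determinant. Its $k$-th column is the sum of the columns (4.9) with weights $a_{\rho_k}(q_k)$. For $\rho\le1$, (4.6) gives

$$
\sum_{q\ge1}a_\rho(q)=1,\qquad a_\rho(0)-\rho\sum_{q\ge1}\frac{a_\rho(q)}q=1 .
$$

So this column is $Q\mathbf e_k+D_k\mathbf e_k=A\mathbf e_k$, and $\overline M=1$.

Now suppose that (U) fails. Call an edge *stiff* if $\rho>-1$ and $q=0$, or if $\rho\le-1$ and $q=\lfloor|\rho|\rfloor$. In the second case $D_k+\omega_k/q_k\le0$. For a product of stiff edges, $B(q)$ therefore dominates a principal submatrix of $A$, and all its points are stable.

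We construct such a product $\mathscr P$ and a point $(\bar c,\bar w)$ in its closure such that $\bar w$ does not minimize $E_{\bar y}$, where $\bar y=Y(\bar c,\bar w)$. By continuity of $V$, the nearby points of $\mathscr P$ are then stable without being minimizers. Their images under $Y$ form a nonempty open set, on which $M\ge2$ almost everywhere. This gives $\overline M>1$.

*Case 1: $\rho_k>1$ for some $k$.* For suitable $c$, two consecutive cells satisfy $|d_j|<\rho_k/2$. Giving them the values $1,0$ yields a stiff edge with a non-monotone profile. Complete it by arbitrary stiff edges to a product $\mathscr P$. By Lemma 5, no point of $\mathscr P$ is a minimizer.

*Case 2: all $\rho_k\le1$, and $\zeta^{\mathsf T}B(\bar q)\zeta<0$ for some $\zeta$.* Call an edge *soft* if it has $\bar q_k$ free cells. If $\rho_k$ is a negative integer, every edge is both stiff and soft, and we take $(\bar c_k,\bar w^k)$ on one of them.

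Otherwise stiff and soft edges alternate along a curve on which $z$ is nondecreasing, and $z$ increases strictly on the soft edges. We take for $(\bar c_k,\bar w^k)$ a common end point of a stiff and a soft edge, chosen so that $\zeta_k(z-\bar z_k)\ge0$ on the soft one. Let $\mathscr P$ be the product of the chosen stiff edges.

Let $\xi^k_j=-\zeta_k/\bar q_k$ on the free cells of the $k$-th soft edge, and $\xi^k_j=0$ elsewhere. Then $\bar w+t\xi$ is feasible for small $t>0$. The gradient of $E_{\bar y}$ at $\bar w$ vanishes on the support of $\xi$. By (4.7),

$$
E_{\bar y}(\bar w+t\xi)-E_{\bar y}(\bar w)=\tfrac12t^2\zeta^{\mathsf T}B(\bar q)\zeta<0 .
$$

So $\bar w$ is not a minimizer. □

**Lemma 8** *If* (U⁺) *holds, then $(\mathrm{QP})_y$ has exactly one stationary point for every $y$. The Hessian of $E_y$ is positive definite on the set of cells where the gradient at this point vanishes.*

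*Proof* We first show that any two points of $\Gamma_{\rho_k}$ satisfy

$$
D_k(c-\tilde c)(z-\tilde z)\ge-(\omega_k/q_k^+)(z-\tilde z)^2 . \tag{4.10}
$$

For $\rho_k<0$, the position $z$ is a nondecreasing function of $c$ with slope at most $q_k^+/|\rho_k|$. For $0\le\rho_k<1$, at most one cell has $|d_j|\le\rho_k/2$, so $\Gamma_{\rho_k}$ is the closure of the chain (4.5). Along this chain both $z$ and $c+\rho_kz$ are nondecreasing. This proves (4.10). In both cases $z$ determines the profile.

Now take two stationary points for the same $y$, and put $\zeta=z-\tilde z$. By (4.3) and (4.10),

$$
0=\zeta^{\mathsf T}\big(Q\zeta+D(c-\tilde c)\big)\ge\zeta^{\mathsf T}B(q^+)\zeta .
$$

Hence $\zeta=0$, and the two points coincide.

The gradient can vanish only where $|d_j|\le|\rho_k|/2$. There are at most $q_k^+$ such cells in the $k$-th profile, and $q_k^+=1$ if $\omega_k\ge0$. The last assertion now follows from (4.7) and $B(q^+)\succ0$. □

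## 5 Uniqueness and exact error

If $(\mathrm{QP})_y$ has a unique minimizer, we denote it by $w(y)$. We identify a profile with the step function that equals $w_j$ on $[j,j+1)$. For $\theta\in[0,1)^K$ we define

$$
\mathscr E(\theta)=\sum_{k=1}^K|\Delta_k|\int_{\mathbb R}\big|w^k(t)-\mathbf 1_{\{t>\theta_k\}}\big|\,\mathrm dt,\qquad w=w(\theta-A^{-1}b).
$$

Then $\|u_N[w(y_N)]-u^*\|_1=h\,\mathscr E(\theta_N)$.

We fix $L>L_0$ so large that $\mathscr W_{L-1}$ contains all stationary points of $(\mathrm{QP})_y$ for $y\in[0,1]^K-A^{-1}b$. We shall use the following observation.

**(5.1)** Suppose that $y_N\to y$ along a subsequence, that $u_N[w_N]\in\mathscr S_N$, and that $w_N\to w$. Then $w$ is stationary for $(\mathrm{QP})_y$.

Indeed, Lemmas 3 and 4 give the conditions (4.2) for $|j|\le L$. Since $w^k_{-L}=0$ and $w^k_L=1$, the monotonicity of $d_j$ extends them to all $j$.

**Theorem 1** *Let* (2.1)–(2.3) *hold, and let $\mathscr C\subset\mathbb R^K\setminus\Sigma$ be compact. For all large $N$ with $y_N\in\mathscr C$, there is a bijection $w\mapsto u$ from the stationary points of $(\mathrm{QP})_{y_N}$ onto $\mathscr S_N$ with*

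$$
\|u-u_N[w]\|_1\le Ch^2 .
$$

*The control $u$ is a strict local minimizer of $(\mathrm{OC})_N$ if $w$ is stable, and is not a local minimizer otherwise. The discrete solution $u_N^*$ is unique and corresponds to $w(y_N)$. In particular,*

$$
\|u_N^*-u^*\|_1=h\,\mathscr E(\theta_N)+O(h^2). \tag{5.2}
$$

*Proof* If the theorem were false, it would fail, with unbounded constants, along a subsequence with $y_N\to y\in\mathscr C$. So it suffices to prove it along such a subsequence. The stationary points of $(\mathrm{QP})_y$ are finite in number and regular. By (5.1), for large $N$ every element of $\mathscr S_N$ comes from a tuple close to one of them. The same is true of the stationary points of $(\mathrm{QP})_{y_N}$.

Let $\bar w$ be one of these points. At every cell of $\bar w$ that is not free, the gradient is nonzero. Consider a small fixed neighborhood of $\bar w$ in $\mathscr W_L$ and large $N$. There, stationarity for $\hat E_N$ or for $E_{y_N}$ means that these cells keep their values and that the gradient vanishes on the free cells.

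The Hessian on the free cells is nonsingular. By Lemma 4 and the inverse function theorem, each of the two systems has exactly one solution in the neighborhood. The two solutions differ by $O(h)$, and their Hessians have the same inertia.

Let $w_N$ be the solution for $\hat E_N$. We have $R^k_{-L}>0$ at value $0$ and $R^k_L<0$ at value $1$. By (3.4) these signs persist on the remaining cells of $I_k$, and (3.3) covers all other variables. Hence $u_N[w_N]\in\mathscr S_N$, with strict complementarity. The second-order conditions of nonlinear programming now show that $u_N[w_N]$ is a strict local minimizer if $\bar w$ is stable, and is not a local minimizer otherwise.

Finally, discrete solutions lie in $\mathscr S_N$. By Lemma 4, differences of values of $\hat E_N$ converge to the corresponding differences for $E_y$. Since $E_y$ has a unique minimizer, the discrete solution is unique and corresponds to $w(y_N)$. □

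Under (U⁺), no grids have to be excluded.

**Theorem 2** *Let* (2.1)–(2.3) *and* (U⁺) *hold. Then for all large $N$ the set $\mathscr S_N$ consists of the discrete solution $u_N^*$ alone. It satisfies $\|u_N^*-u_N[w(y_N)]\|_1\le Ch^2$ and* (5.2).

*Proof* By Lemma 3, $\mathscr S_N$ contains every discrete solution and is nonempty. As before, we may argue along a subsequence with $y_N\to y$. Let $u_N[w_N]$ and $u_N[\tilde w_N]$ belong to $\mathscr S_N$. By (5.1) and Lemma 8, both $w_N$ and $\tilde w_N$ converge to $w(y)$. So does $w(y_N)$, because its limit points are stationary for $(\mathrm{QP})_y$.

Let $Z$ be the set of cells where the gradient of $E_y$ at $w(y)$ vanishes. For large $N$, the three tuples agree outside $Z$. By Lemmas 8 and 4, the Hessians of $E_{y_N}$ and $\hat E_N$ on $Z$ are bounded below by $\kappa I$ for some $\kappa>0$. Adding the variational inequalities for $w_N$ and $\tilde w_N$ gives

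$$
\kappa|w_N-\tilde w_N|^2\le\big(\nabla\hat E_N(w_N)-\nabla\hat E_N(\tilde w_N)\big)^{\mathsf T}(w_N-\tilde w_N)\le0 .
$$

So $w_N=\tilde w_N$. Adding those for $w_N$ and $w(y_N)$ gives in the same way

$$
\kappa|w_N-w(y_N)|\le|\nabla\hat E_N(w_N)-\nabla E_{y_N}(w_N)|\le Ch .
$$

This proves the estimate, and (5.2) follows. □

The *density* of a set of positive integers is the limit, as $N\to\infty$, of its proportion in $\{1,\dots,N\}$.

**Theorem 3** *Let* (2.1)–(2.3) *hold, and let $T,s_1,\dots,s_K$ be linearly independent over $\mathbb Q$. For each $r\in\mathbb N$, the set $\{N:M_N=r\}$ has a density $p_r$. Only finitely many $p_r$ are nonzero, and*

$$
\sum_{r\ge1}p_r=1,\qquad\sum_{r\ge1}r\,p_r=\overline M,
$$

*where $\overline M$ is given by* (4.6) *and* (4.8). *We have $p_1=1$ if and only if* (U) *holds. If* (U) *fails, then for a set of $N$ of positive density, $(\mathrm{OC})_N$ has at least two strict local minimizers within $L^1$-distance $O(h)$ of $u^*$.*

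*Proof* By Weyl's theorem [11], the sequence $\theta_N=(\{Ns_k/T\})_k$ is equidistributed in $[0,1)^K$. Let $O_r$ be the set of $\theta\in(0,1)^K$ such that $y=\theta-A^{-1}b$ satisfies $y\notin\Sigma$ and $M(y)=r$. Let $p_r$ be its measure.

By Lemma 6 the sets $O_r$ are open and disjoint, only finitely many are nonempty, and $\sum_{r\ge1}p_r=1$. By periodicity, $\sum_rr\,p_r=\overline M$.

Apply Theorem 1 to finite unions of closed boxes in $O_r$, translated by $-A^{-1}b$. This shows that the set of $N$ with exactly $r$ local minimizers in the ball, all of them strict, has lower density at least $p_r$. Since the $p_r$ sum to $1$, the densities exist and equal $p_r$. The remaining assertions follow from Lemmas 7 and 3. □

*Remark 2* For one switch with $|\omega|\le D$, formula (4.8) becomes

$$
\overline M=\max\{1,(D+\omega)/A\}.
$$

If all $\omega_k$ vanish, as for linear and semilinear systems, then (U) reads $Q\succeq0$. Taylor expansion of $J$ at $v_t=u_{s+t\zeta}-u^*$ gives

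$$
\zeta^{\mathsf T}Q\zeta=\lim_{t\downarrow0}t^{-2}J''(u^*)(v_t,v_t).
$$

So in this case (U) holds if the second variation is nonnegative on admissible directions. Condition (5.8) of [3] allows it to be slightly negative. That is harmless for the order of convergence, but not for uniqueness. ♢

We next consider other one-step schemes and regularization. Let $\bar u$ be the center of $U$, and let $\vartheta\in\mathbb R$ and $\gamma\ge0$. Replace the Euler step by

$$
x_{j+1}=x_j+hg(x_j,u_j)+\vartheta h^2(g_xg)(x_j,u_j)+h^3r(x_j,u_j,h), \tag{5.3}
$$

where $r$ is smooth with bounded derivatives. Add the term $\frac\gamma2h^2\sum_j|u_j-\bar u|^2$ to the cost. The implicit Euler method has $\vartheta=1$. Exact integration and all Runge–Kutta methods of order at least two have $\vartheta=\frac12$.

**Theorem 4** *Let* (2.1)–(2.3) *hold. Theorems 1–3 remain true for this discretization if $\omega_k$ is replaced by $\tilde\omega_k=(1-2\vartheta)\omega_k-\gamma\Delta_k^2$ and $b$ by $(1-2\vartheta)b$. In particular:*

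*(a) for $\vartheta=\frac12$ and $\gamma=0$, condition* (U) *reads $A\succeq D$;*

*(b) for every $\vartheta$ and every sufficiently large fixed $\gamma$, there is exactly one stationary point near $u^*$ for all large $N$, and its error is $O(h)$.*

*Proof* The scheme enters the proofs only through Lemmas 1 and 2 and the estimate behind (3.3). The cost and the discrete switching function change by $O(h)$, so (3.3) is unaffected.

Lemma 1 holds with the modified field $g^{(1-2\vartheta)h}$. For part (b), note that derivatives of the step (5.3) of order $p\in\{1,2,3\}$ in $u_j$ are $O(h^p)$, because $g_xg$ is quadratic in $u$.

The scaled gradient becomes

$$
R_j=h^{-1}\lambda_{j+1}^{\mathsf T}G(x_j)+\vartheta\lambda_{j+1}^{\mathsf T}(G'g+g_xG)(x_j,u_j)+\gamma\Delta_k^2(w_j-\tfrac12)+O(h).
$$

The new terms add $(2\vartheta\omega_k+\gamma\Delta_k^2)(w_{j+1}-w_j)$ to (3.1). In the proof of (3.2), the sum $R_{n_k}+h^{-1}\partial_{\tau_k}F(nh,(1-2\vartheta)h)$ now equals, up to the same remainder,

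$$
\lambda^{\mathsf T}\Big[(\tfrac12-\vartheta)\big((g^+)'G+G'g^-\big)-(g^+)'G+\vartheta\big(G'g^++(g^+)'G\big)\Big]+\tfrac12\gamma\Delta_k^2=-\tfrac12(D_k+\tilde\omega_k).
$$

This proves the first assertion and (a).

As $\gamma\to\infty$, we have $\tilde\omega_k/D_k\to-\infty$ and $0<D_k+\tilde\omega_k/q_k^+\le D_k/q_k^+\to0$. Hence $B(q^+)\to A\succ0$, so (U⁺) holds for large $\gamma$. Now (b) follows from Theorem 2. □

## 6 Examples

*Example 1* Let $T=1$, $U=[0,1]$, $0<s<1$, $\omega\in\mathbb R$ and $\mu>-1$. Consider

$$
\dot x_1=u,\qquad \dot x_2=x_1u,\qquad \dot x_3=(s-t)u,\qquad x(0)=0,
$$

$$
f(x)=x_3+\omega\big(x_2-\tfrac12x_1^2\big)+\tfrac\mu2(x_1-1+s)^2 .
$$

Since $x_2=x_1^2/2$ along solutions,

$$
J(u)=\int_0^1(s-t)u\,\mathrm dt+\frac\mu2\Big(\int_0^1u\,\mathrm dt-1+s\Big)^2 .
$$

The control $u^*=\mathbf 1_{\{t>s\}}$ satisfies (2.2) and (2.3), with $D=1$, $A=1+\mu$ and $\omega_1=\omega$. For $\mu>-\frac14$ it also satisfies conditions (5.7) and (5.8) of [3], with constant $\frac14$ in (5.7). The discrete cost is

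$$
J_N(u)=h\sum_j(s-t_j)u_j-\frac{\omega h^2}2\sum_ju_j^2+\frac\mu2\Big(h\sum_ju_j-1+s\Big)^2 .
$$

Let $s$ be irrational. Three cases illustrate the theory.

- Let $\mu=0$ and $\omega\in\mathbb N$. Then $J$ is linear, while $J_N$ is separable and strictly concave. Both values $0$ and $1$ are locally optimal on exactly those cells with $0<s-t_j<\omega h$. So every fine grid has $2^\omega$ strict local minimizers, in agreement with (4.8).
- Let $\mu=0$ and $\omega<0$. The only stationary point is the ramp $u_j=[(t_j-s)/(|\omega|h)]_0^1$.
- Let $\omega=0$ and $-\frac14<\mu<0$. Then $x_2$ can be dropped and the system is linear, yet $\overline M=1/(1+\mu)>1$. ♢

*Example 2* The test problem of [3, Sect. 6] is to minimize $\frac12(x_1(5)^3+x_2(5)^2)$ subject to

$$
\dot x_1=x_2,\qquad \dot x_2=(1+\tfrac12x_2)u,\qquad x(0)=(6,1),\qquad |u|\le1 .
$$

The control switches once, from $-1$ to $1$. Here $G'G=G$, and $\lambda^{\mathsf T}G$ vanishes at the switch, so $\omega=0$. The modified equation can be solved explicitly, which gives

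$$
F(\tau,\varepsilon)=\tfrac12\big[(2-8Y_1+4Y_2)^3+(2Y_2-2)^2\big],
$$

$$
Y_1=\tfrac32e^{-\tau/2-\varepsilon\tau/8},\qquad Y_2=\tfrac32e^{5/2-\tau-5\varepsilon/8}.
$$

Evaluating these formulas numerically yields

$$
s\approx4.498485,\qquad A\approx1.45305,\qquad D\approx1.13668,\qquad b\approx0.64382 .
$$

The switching function is strictly decreasing, so (2.3) holds, and (2.2) follows from Remark 1. Since $A>D$, condition (U⁺) holds. By Theorem 2, the discrete stationary point is locally unique on all fine grids.

For $y=\theta-b/A$, the minimizer of (4.1) is

$$
z=0\quad\text{if } |y|\le\frac D{2A},\qquad z=\frac12+\frac AQ\Big(y-\frac12\Big)\quad\text{if } \frac D{2A}\le y\le1-\frac D{2A}.
$$

In these cases $\mathscr E(\theta)=2[(1-z)\theta+z(1-\theta)]$. Table 1 compares this prediction with the published values.

**Table 1** Predicted and reported values of $\|u_N^*-u^*\|_1/h$

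| $N$ | 100 | 200 | 500 | 1000 | 5000 |
|---|---|---|---|---|---|
| $\theta_N$ | 0.970 | 0.939 | 0.848 | 0.697 | 0.485 |
| $z$ | 0.622 | 0.483 | 0.066 | 0 | 0 |
| $\mathscr E(\theta_N)$ | 0.770 | 1.030 | 1.606 | 1.394 | 0.970 |
| reported in [3] | 0.759 | 1.027 | 1.603 | 1.380 | 0.9002 |

In the last two columns the predicted controls are bang–bang, with switches at $4.495$ and $4.498$. Measured against the switching time $4.49845$ instead of $s$, they give $1.380$ and $0.900$. This suggests that the difference in these two columns comes from the reference solution used in [3]. ♢

## 7 Conclusions

Near a bang–bang control with quadratic growth and simple, non-simultaneous switches, the Euler problem is described by the quadratic program $(\mathrm{QP})_y$. First order convergence does not imply local uniqueness. For switching times that are rationally independent of each other and of the horizon, the local minimizer is unique for almost all $N$ exactly when (U) holds. Under (U⁺) it is unique for all large $N$, with no arithmetic assumption. More accurate integration does not in general restore uniqueness, but a Tikhonov term with weight $\gamma h$ and large $\gamma$ does.

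We have not decided uniqueness for every large $N$ in the borderline case where (U) holds and (U⁺) fails. Simultaneous switches, multiple zeros of the switching function and terminal constraints lead to other limit problems and are not treated here.
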